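# Balanced kd-Trees for Wasserstein Distance Approximation in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Flowtree approximates the Wasserstein distance by computing a transport plan on a random tree and evaluating it in the ground metric. Running it on a kd-tree was recently proposed as a way to combine logarithmic depth with a search accuracy that does not depend on the dataset size. That analysis assumes that cells shrink regularly. We determine whether the two properties can be combined on arbitrary data.

In the given coordinates they cannot. On some sets of $N$ points in the plane, every random kd-tree of depth at most $N/16-1$ has arbitrarily bad accuracy, even for distributions with two atoms.

After a random linear map they can. For any $N$ points in Euclidean $\mathbb R^D$, we construct a kd-tree of depth $O(\log N)$ in expected time $O(ND\log N)$. With probability $0.99$, Flowtree on this tree is an $O(\log s)$-approximation for distributions with $s$ atoms. The factor does not depend on $N$, $D$, the spread of the data, or the weights, and the query may contain new points. For the $\ell_1$ metric, the factor is $O(\log^3(2D)\log s)$.

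## 1 Introduction

Documents and images are often represented as distributions on a set $X$ of $N$ vectors in $\mathbb R^D$ and compared in the Wasserstein distance. Retrieval requires many such comparisons, so the distance must be approximated. Flowtree [2] builds one random tree on $X$ and matches mass greedily from the leaves upward. Its search accuracy can be bounded in terms of the support size $s$ alone, which is usually much smaller than $N$.

The tree in [2] is a quadtree, whose shape follows distances. A kd-tree [3] follows point counts, and can therefore locate a point with $O(\log N)$ comparisons. Teshigawara et al. [13] proposed kd-Flowtree, which cuts a random axis at a randomly shifted median, and reported better retrieval on text data. They give an accuracy bound of $O(D^{1-1/\log s}\log^2 s)$, assuming that each split halves the expected width of a cell.

This assumption concerns the main difficulty. To halve the number of points, a tree may have to cut through a very tight cluster. If a cell contains parts of two distant clusters, Flowtree can match one part to the other at an arbitrarily large relative cost. It is therefore unclear whether a kd-tree of logarithmic depth can have any accuracy guarantee on general data.

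We show that it can, provided that its coordinates are random linear functions of the input. Our *ring kd-tree* uses a few projections to divide a cell into rings around a random data point. Median splits are moved to ring boundaries. A number attached to each cell, its *clock*, records how finely the cell has been cut and controls when a tight cluster may be entered.

Section 2 gives definitions and reviews earlier work. Section 3 describes the tree and proves its guarantees. Section 4 shows that the original coordinates and exact medians must both be given up.

Our contributions are the following.

- We construct a kd-tree of depth $O(\log N)$ in $O(\log N)$ random linear coordinates, with no assumption on the data (Theorem 1).
- We prove that Flowtree on this tree has accuracy $O(\log s)$ in $\ell_p$ for each fixed $1<p\le2$. For $\ell_1$, the dependence on $D$ is polylogarithmic (Theorem 2).
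- We prove that no finite accuracy bound holds for kd-trees of sublinear depth in the original coordinates (Theorem 3), or for exact median splits in any coordinates (Theorem 4).

## 2 Related Work

### 2.1 Definition of the Wasserstein Distance

**Definition 1.** For finitely supported probability distributions $\mu,\nu$ on $(\mathbb R^D,\|\cdot\|)$, let
$$W_1(\mu,\nu)=\min_\pi\sum_{x,y}\pi(x,y)\|x-y\|,$$
where $\pi$ ranges over transport plans with marginals $\mu$ and $\nu$.

Every plan moves at least $|\mu(P)-\nu(P)|$ units of mass between a set $P$ and its complement. We call a plan *tight on $P$* if it moves exactly this amount.

### 2.2 Approximation via Tree Embedding

**Definition 2 (kd-tree).** A kd-tree for $X$ in coordinates $\phi:\mathbb R^D\to\mathbb R^d$ is a binary tree of cells with root $\mathbb R^D$. Each internal cell is split by a test $\phi_k(x)<m$, and each leaf contains at most one point of $X$. The tree is *standard* if $\phi$ is the identity.

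**Definition 3 (Flowtree [2]).** Let $\mu$ be supported on $X$. Process the cells from the leaves upward, and in each cell match as much of the remaining mass of $\mu$ and $\nu$ as possible. In a leaf, match the data point to the nearest mass of $\nu$ first. All other choices are arbitrary. The cost of the resulting plan in the ground metric is $\widetilde W_1(\mu,\nu)$.

The rule for leaves matters only if $\nu$ has atoms outside $X$. The plan is tight on every cell, and $\widetilde W_1\ge W_1$. Nearest-neighbor search returns a candidate minimizing $\widetilde W_1$.

For uniform weights, Backurs et al. [2] proved search accuracy $O(\log^2s)$ on a quadtree. Chen et al. [5] obtained $\widetilde O(\log s)$ on a variant of it, using edge weights that depend on the input distributions. We also use such weights in the analysis. Jayaram et al. [11] developed this idea into data-dependent hashing. These trees have very large branching factors, and none of the results gives a binary tree of depth $O(\log N)$.

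### 2.3 Balanced Partition Trees

In fixed dimension, BBD trees [1] and BAR trees [8] combine logarithmic depth with well-shaped cells. BAR trees use diagonal cuts because axis-parallel cuts do not suffice for that purpose. Our diagonal cuts and Theorem 3 are related to this observation. The guarantees of both structures depend on the dimension. Random projection trees [6] and randomly oriented kd-trees [14] bound cell diameters in terms of intrinsic dimension, but do not bound transport costs.

We borrow rings around a pivot from vantage-point trees [15], stable projections from [7], and weighted bisection from [12]. Our comparison of a ball with an annulus follows arguments in statistical estimation [4, 10]. The telescoping sum of growth ratios comes from [9].

## 3 Proposed Method

Fix $1<p\le2$, write $\|\cdot\|$ for the $\ell_p$ norm, and let $N\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Real arithmetic, logarithms, rounding, and random sampling have unit cost.

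### 3.1 kd-Tree Construction

Identify $\mathbb R^D$ with $\mathbb R^D\times\{0\}\subset\mathbb R^{D+1}$. A *round* divides a cell using an *apex* $q=(a,\zeta)$, with pivot $a\in\mathbb R^D$ and height $\zeta>0$.

Let $G$ be an $8\times(D+1)$ matrix with independent entries having characteristic function $e^{-|t|^p}$. For $p=2$, these entries are Gaussian. Let $U$ be independent and uniform on $[0,1]$. The *ring radius* $\rho(x)$ is the largest number $2^{m+U}$, $m\in\mathbb Z$, not exceeding $\|G(x-q)\|_1$. It is zero if this norm is zero. The *label* of $x$ is
$$\big(\operatorname{sign}G(x-q),\ \rho(x)\big),$$
where $\operatorname{sign}0=+1$. The children of the cell are its classes of equal labels. The $i$-th round on every path uses the same pair $(G_i,U_i)$, and these pairs are independent.

The root has clock $0$. If a cell has clock $\tau$, its child with ring radius $\rho$ has clock $\tau+1/\rho$.

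**Algorithm 1: one stage, applied to a cell $P$ with clock $\tau$ and $|X\cap P|\ge2$.**

1. Choose $a$ uniformly from $X\cap P$. Let $\zeta$ be its distance to the nearest other point of $X\cap P$.
2. Apply a *coarse round* to $P$, with apex $(a,1/\tau)$.
3. Apply a *fine round*, with apex $(a,\zeta)$, to every child that has ring radius at most $1/\tau$ and contains at least two data points.
4. Start a new stage in each resulting cell that contains at least two data points.

At the root, steps 2 and 3 are replaced by one fine round. In step 3, we say that the coarse round *triggers* the fine round. A triggering round at least doubles the clock.

Each round is carried out by binary cuts. First make the eight sign cuts. Within the orthant with sign vector $\sigma$,
$$\|G(x-q)\|_1=\sigma^\top Gx-\sigma^\top Gq.$$
Thus ring boundaries are thresholds on the linear coordinate $\sigma^\top Gx$. Find a median data point in this coordinate, cut at both boundaries of its ring, and repeat on the two sides. Pieces containing no data become leaves.

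The result is a kd-tree whose coordinates are the entries of $G_ix$ and their signed sums. We call it the *ring kd-tree*.

### 3.2 Depth and Computation Time

We first record the properties of one round.

**Lemma 1.** *There is a number $\kappa=C(p-1)^{-2}\ge2$ with the following property. Fix an apex $q$, distinct points $x,y\in\mathbb R^D$, and $u>0$. Put $r=\|x-q\|$, $\varepsilon=\|x-y\|$, and $\rho=\rho(x)$. Let $\mathsf{cut}$ be the event that $x$ and $y$ have different labels. Then:*

*(a)* $\Pr[\rho\le u]\le C(u/r)^8$ *and* $\Pr[\rho\le r/2]\ge c$.

*(b)* $\Pr[\mathsf{cut}]\ge c\min(1,\varepsilon/r)$.

*(c)*
$$\Pr[\mathsf{cut}]\le\frac{\kappa\varepsilon}{r},\qquad
\Pr[\mathsf{cut},\rho\ge u]\le\frac{\kappa\varepsilon}{u},\qquad
\Pr[\mathsf{cut},\rho\le u]\le\frac{\kappa\varepsilon}{r}\Big(\frac ur\Big)^6.$$

*Proof.* An entry of $G$ can be written as $g=\sqrt{2A}\,\gamma$, where $\gamma$ is standard Gaussian and $A>0$ is independent with $\mathbb Ee^{-tA}=e^{-t^{p/2}}$. Markov's inequality, applied to $1-e^{-A/t^2}$ and $e^{-t^2A}$, gives
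$$\Pr[\sqrt A\ge t]\le2t^{-p},\qquad \Pr[1/\sqrt A\ge t]\le e^{1-t^p}.\tag{1}$$
Hence $\Pr[|g|>t]\le C/t$, $\Pr[|g|\le1/16]\ge c$, and $\mathbb E|g|\le C/(p-1)$. By Fourier inversion, the density of $g$ is at most $1$.

Put $v=x-q$, $w=y-x$, $V=Gv$, and $W=Gw$. The eight pairs $(V_l,W_l)$ are independent and identically distributed, with $V_l\sim rg$ and $W_l\sim\varepsilon g$. Since $\rho\le\|V\|_1<2\rho$, part (a) follows.

Given $G$, the ring radii differ with probability
$$\min\Big(1,\Big|\log_2\frac{\|V+W\|_1}{\|V\|_1}\Big|\Big).\tag{2}$$
With probability at least $4^{-8}$, the numbers $\operatorname{sign}(V_l)W_l$ all have the same sign and modulus at least $\varepsilon/4$. Requiring also $\|V\|_1\le Cr$ loses at most half of this probability. On the resulting event, either a sign label differs, or the two norms in (2) differ by at least $2\varepsilon$. This proves (b).

For (c), let $V^{(l)}=\sum_{k\ne l}|V_k|$. This variable is independent of $(V_l,W_l)$ and satisfies $\Pr[V^{(l)}\le t]\le C(t/r)^7$. Therefore
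$$\mathbb E[1/V^{(l)}]\le C/r,\qquad \mathbb E[1/V^{(l)};\,V^{(l)}\le2u]\le Cu^6/r^7.$$
Expression (2) is at most $2\sum_l|W_l|/\|V\|_1$. Since $\|V\|_1\ge\max(V^{(l)},\rho)$, all three bounds hold for a change of ring.

For a change of sign in row $l$, condition on the variables $A_k$ of that row and put $|v|_A^2=\sum_kA_kv_k^2$. The probability of a change is the angle between $v$ and $v+w$ in this Euclidean norm, divided by $\pi$. It is at most $|w|_A/|v|_A$. Here $|v|_A\sim r\sqrt A$ and $|w|_A\sim\varepsilon\sqrt A$. By (1) and Hölder's inequality with exponents $(p+1)/2$ and $(p+1)/(p-1)$, the unconditional probability is at most $C(p-1)^{-2}\varepsilon/r$.

This gives the first bound for signs. The third follows on multiplying by $\Pr[V^{(l)}\le2u]\le C(u/r)^6$. For the second, a sign change implies $|V_l|\le|W_l|$. If also $\rho\ge u$, then $|W_l|\ge u/2$ or $V^{(l)}\ge u/2$. The former has probability at most $C\varepsilon/u$. The latter has probability at most $Cr/u$ and is independent of the sign change. ∎

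**Theorem 1 (Depth and construction time).** *With probability at least $0.999$, Algorithm 1 ends within $C\log N$ stages on every path. Restart it otherwise. The resulting kd-tree has depth $O(\log N)$, uses $O(\log N)$ linear coordinates, and is built in expected time $O(ND\log N)$.*

*Proof.* Condition on the path to a cell at the start of a stage. Choose two distinct data points $x,y$ of the cell uniformly. By symmetry, with probability at least $1/3$, the pivot satisfies
$$\max(\|x-a\|,\|y-a\|)\le\|x-y\|.$$
In this case $\zeta\le\|x-y\|$ as well.

If $\|x-y\|\ge1/\tau$, the coarse round has $r\le2\|x-y\|$. By Lemma 1(b), it separates the pair with probability at least $c$.

Otherwise it has $r\le2/\tau$. By Lemma 1(a), with probability at least $c$ it either separates the pair or triggers a fine round on it. A fine round, including the one at the root, has $r\le2\|x-y\|$ and separates the pair with probability at least $c$.

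The expected number of unseparated pairs after $n$ stages is therefore at most $(1-c)^nN^2$. This proves the first claim.

Along a path, a round uses eight sign cuts and two cuts per median step. Every median step except the last in that round at least halves the number of data points. The total depth is thus $O(\log N)$. Each round introduces a constant number of coordinates. Each level takes $O(ND)$ time, using linear-time selection for the medians. ∎

A query with $s$ atoms is located once, in time $O(sD\log N)$. Each candidate with at most $s$ atoms is then evaluated in time $O(s(D+\log N))$. The factor $D$ in the construction time comes from computing projections and pivot distances.

### 3.3 Accuracy of Nearest-Neighbor Search

**Theorem 2 (Search accuracy of the ring kd-tree).** *Let $\mu$ be supported on $X$, and let $\nu$ be supported anywhere in $\mathbb R^D$. Suppose that each has at most $s$ atoms, where $s\ge2$, with arbitrary weights. For the $\ell_p$ metric, $1<p\le2$, with probability at least $0.99$,*
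$$W_1(\mu,\nu)\le\widetilde W_1(\mu,\nu)\le\frac{C\log s}{(p-1)^3}\,W_1(\mu,\nu).$$
*For the $\ell_1$ metric, the tree built with $p=1+1/\log_2(2D)$ gives the factor $C\log^3(2D)\log s$.*

*The same factors bound the accuracy of nearest-neighbor search among any number of such candidates $\mu$.*

*Proof.* Let $S$ be the union of the two supports. We proceed in five steps:

1. Assign positions to cells, and thereby define a tree metric on $S$.
2. Bound the distance from a point to the position of its cell.
3. Show that this bound remains valid when a given pair is separated.
4. Sum over all scales.
5. Pass from the tree metric to Flowtree.

Until Step 5, we ignore restarts and regard each round as one node with many children. For the analysis, we continue forever in cells containing at most one data point, using coarse rounds with pivot $0$. Along the path of a fixed point, the distance to the apex is then bounded. By Lemma 1(a) and (b), almost surely its clock tends to infinity and it is eventually separated from the rest of $S$.

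A cell is in *epoch $j\in\mathbb Z$* if its clock lies in $[2^j,2^{j+1})$. A round belongs to the epoch of the cell that it divides. The letter $R$ always denotes a power of two. Fix a sufficiently small absolute constant $\eta\le1/5$, and put $\alpha=\eta^2/\kappa$.

**(1) Positions and the tree metric.**

Consider a cell $P$ whose path has apices $q_i$ and ring radii $\rho_i$. For every $z\in S$, whether or not it lies in $P$, define a loss at scale $R$:
$$\ell_i(z)=\begin{cases}
\mathbf 1[\text{the label of }z\text{ in round }i\text{ differs from that of }P],&\rho_i\ge\eta R,\\[2pt]
(\eta R/\rho_i)\,\mathbf 1[\|z-q_i\|>R/4],&\rho_i<\eta R.
\end{cases}$$
The second case treats a small ring as evidence that the cell is near the apex. Give $z$ the weight $\omega(z)=\exp(-\sum_i\ell_i(z))$. For $x\in S$, put
$$I_x=\{z\in S:\|z-x\|\le\alpha R\},\qquad O_x=\{z\in S:R/2\le\|z-x\|\le3R\}.$$
Call $x$ *$R$-good at $P$* if $\omega(I_x)>\omega(O_x)$. Every point is $R$-good for all sufficiently large $R$.

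If $R\le\|x-z\|<2R$, then $I_x\subset O_z$ and $I_z\subset O_x$. Such points cannot both be $R$-good at $P$.

Let $P_j(x)$ be the first cell on the path of $x$ with clock at least $2^j$. Let $\beta_j(x)$ be the least power of two, at least $2^{-j}$, such that $x$ is $R$-good at $P_j(x)$ for every $R\ge\beta_j(x)$. Choose a point $c_j(x)$ of $S\cap P_j(x)$ minimizing $\beta_j$, with ties broken in a fixed order. It depends only on $j$ and the cell. By the preceding observation,
$$\|x-c_j(x)\|\le\beta_j(x).\tag{3}$$

Now assign a position to each cell that meets $S$. A cell divided by a fine round is placed at its pivot. A cell in epoch $j$ divided by a coarse round is placed at $c_j(x)$, for any $x\in S$ in that cell.

Give each edge the distance between the positions of its endpoints. The positions along the path of $x$ eventually equal $x$. The resulting tree metric therefore satisfies
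$$d_T(x,y)\ge\|x-y\|\qquad(x,y\in S).$$

**(2) Distance to the position of a cell.**

Fix $x\in S$ and follow its path. Put $r_i=\|x-q_i\|$. Let $\mathcal F_i$ record the first $i$ rounds, together with the type and apex of round $i+1$. Lemma 1 applies to round $i$ conditionally on $\mathcal F_{i-1}$. Let $t_j$ be the number of rounds leading to $P_j(x)$.

Fix $j$ and write $\theta=2^j$. By the definition of the clock, $\sum_{i\le t_{j+1}}\min(2\theta,1/\rho_i)\le4\theta$. By Lemma 1(a), each summand has conditional mean at least $c\min(2\theta,1/r_i)$. Hence, for every $t\ge0$,
$$\mathbb E\Big[\sum_{t<i\le t_{j+1}}\min(2\theta,1/r_i)\ \Big|\ \mathcal F_t\Big]\le C\theta.\tag{4}$$

Fix $R\ge1/\theta$ and write $\Lambda=\theta R$. A small ring is misleading when the apex is far from $x$. We account for this by the penalty
$$\Delta_i=\frac{2\eta R}{\rho_i}\,\mathbf 1[\rho_i<\eta R,\ r_i>R/5].$$
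For $x'\in I_x$ and $z\in O_x$, put
$$Y_i(x',z)=\ell_i(x')-\ell_i(z)+\eta^2R/\rho_i-\Delta_i.$$
We claim that
$$Y_i\le3/2,\qquad \mathbb E[e^{Y_i}\mid\mathcal F_{i-1}]\le1.\tag{5}$$

Suppose that $\rho_i<\eta R$. If $r_i\le R/5$, then $\ell_i(x')=0$ and $\ell_i(z)=\eta R/\rho_i$. If $r_i>R/5$, the penalty applies. In both cases,
$$Y_i\le-(1-\eta)\eta R/\rho_i\le-1/2.$$
If $\rho_i\ge\eta R$, then $Y_i$ is a difference of two indicators plus a term of size at most $\eta$. Thus $Y_i\le3/2$, and in all cases
$$e^{Y_i}-1\le-\tfrac13\mathbf 1[z\text{ is cut from }x]
+4\cdot\mathbf 1[x'\text{ is cut from }x,\ \rho_i\ge\eta R]
+2\min(\eta,\eta^2R/\rho_i).$$
By Lemma 1(b), the first term has conditional mean at most $-c\min(1,R/r_i)$. By Lemma 1(c), the choice of $\alpha$, and Lemma 1(a), the other two have conditional mean at most $C\eta\min(1,R/r_i)$. This proves (5) for small $\eta$.

It follows that
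$$M_t=\frac1{|I_x||O_x|}\sum_{x'\in I_x,\ z\in O_x}\exp\Big(\sum_{i\le t}Y_i(x',z)\Big)$$
is a supermartingale. If $O_x$ is empty, set $M_t=1$.

To control the penalties, define
$$M'_t=\exp\bigg(\frac1{\sqrt\Lambda}\sum_{i\le t}\Big(\min(\Delta_i,\sqrt\Lambda)-\frac{\eta^2}{2}\min(1,R/\rho_i)\Big)\bigg).$$
By Lemma 1(a), the conditional mean of $\Delta_i$ is at most $C\eta^8\min(1,R/r_i)$. That of $\min(1,R/\rho_i)$ is at least $c\min(1,R/r_i)$. Since $e^{u-v}\le1+2u-v/2$ for $u,v\in[0,1]$, the process $M'_t$ is also a supermartingale for small $\eta$.

Thus $Z_t=(M_t+M'_t)/2$ is a positive supermartingale with $Z_0=1$ and $Z_t\le e^2Z_{t-1}$. Define $B_{j,R}=B'\cup B''$, where
$$B'=\{\exists\, i\le t_{j+1}:\ r_i>R/5,\ \rho_i\le R/\sqrt\Lambda\},\qquad
B''=\Big\{\sup_tZ_t\ge\tfrac12e^{\eta^2\sqrt\Lambda/8}\Big\}.$$

Let $n(u)$ count the points of $S$ within distance $u$ of $x$, and put $g_R=n(3R)/n(\alpha R)$. We claim that $x$ is $R$-good at $P_j(x)$ if $B_{j,R}$ fails and $\ln g_R\le\eta^2\Lambda/4$.

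Suppose that $x$ is not $R$-good. Let $t=t_j$, and let $\tau\ge\theta$ be the clock of $P_j(x)$. The inequality between arithmetic and harmonic means gives
$$1\le\frac{\omega(O_x)}{\omega(I_x)}\le g_RM_t\exp\Big(\sum_{i\le t}\Delta_i-\eta^2R\tau\Big).$$
Outside $B'$, all these penalties are at most $\sqrt\Lambda$. Consequently,
$$\ln M_t+\sqrt\Lambda\ln M'_t\ge\eta^2\Lambda/2-\ln g_R\ge\eta^2\Lambda/4.$$
This implies $B''$ and proves the claim.

Define the deterministic number $u_j$ and the random number $b_j$ by
$$u_j=\sum_{R\ge1/\theta}\theta R\,\mathbf 1[\theta R<4\eta^{-2}\ln g_R],\qquad
b_j=\frac{1+2u_j}{\theta}+2\sum_{R\ge1/\theta}R\,\mathbf 1_{B_{j,R}}.$$
The claim gives $\beta_j(x)\le b_j$. By (3), $\|x-c_j(x)\|\le b_j$.

The same bound holds for the pivot of a fine round triggered from epoch $j$. Indeed, the triggering round $i\le t_{j+1}$ has $\rho_i\le1/\theta$, and the pivot is within distance $r_i$ of $x$. Either $r_i<1/\theta$, or $B'$ holds for the scale $R$ with $R\le r_i<2R$. In both cases $r_i\le b_j$.

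Finally, summing a geometric series for each $R$ and then telescoping gives
$$\sum_{j\in\mathbb Z}u_j\le C\sum_R\ln g_R\le C\log\kappa\,\log|S|.\tag{6}$$

**(3) Joint probability with a separation.**

Fix $y\in S\setminus\{x\}$ and put $\varepsilon=\|x-y\|$. Say that round $i\le t_{j+1}$ on the path of $x$ *counts* if it gives $x$ and $y$ different labels, and either it is coarse or $\rho_i\ge1/(2\theta)$. Let $K_j$ be the event that some round counts. These events increase with $j$.

A coarse round $i\le t_{j+1}$ has height greater than $1/(2\theta)$. By Lemma 1(c), the conditional probability that round $i$ counts is therefore at most
$$h_i=\kappa\varepsilon\min(2\theta,1/r_i)\,\mathbf 1[i\le t_{j+1}].$$
Put $H=\sum_ih_i$. Each $h_i$ is $\mathcal F_{i-1}$-measurable, and $H^2\le2\sum_ih_i\sum_{k\ge i}h_k$. Applying (4) twice gives
$$\Pr[K_j]\le\mathbb EH\le(\mathbb EH^2)^{1/2}\le C\kappa\varepsilon\theta.\tag{7}$$

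We next prove
$$\Pr[B_{j,R}]\le C\Lambda^{-3},\qquad
\Pr[B_{j,R}\cap K_j]\le C\kappa\varepsilon\theta\,\Lambda^{-3/2}.\tag{8}$$
On $K_j$, let $\iota$ be the first round that counts.

By Lemma 1(a), a round witnesses $B'$ with conditional probability at most
$$C\Big(\frac R{r_i\sqrt\Lambda}\Big)^8\mathbf 1[r_i>R/5]\le C\Lambda^{-4}R\min(2\theta,1/r_i).$$
By (4), the conditional probability of a witness after any given round is at most $C\Lambda^{-3}$. In particular, $\Pr[B']\le C\Lambda^{-3}$. On $B'\cap K_j$, there are three possibilities.

- A witness precedes $\iota$. Summing over the value of $\iota$ bounds the probability by $\mathbb E[H\mathbf 1_{B'}]$. By Cauchy–Schwarz and (7), this is at most $C\kappa\varepsilon\theta\Lambda^{-3/2}$.
- Round $\iota$ is a witness. The last bound in Lemma 1(c) gives probability at most $C\Lambda^{-3}\,\mathbb EH$.
- A witness follows $\iota$. The probability is at most $C\Lambda^{-3}\Pr[K_j]$.

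For $B''$, write its threshold as $e^2v^2$, so that $v\ge ce^{c\sqrt\Lambda}$. We use the maximal inequality: a nonnegative supermartingale reaches $v$ times its initial value with probability at most $1/v$. It gives $\Pr[B'']\le C\Lambda^{-3}$.

On $B''\cap K_j$, either $Z_t\ge v$ for some $t<\iota$, or $Z_\iota\le e^2v$ and $\sup_{t\ge\iota}Z_t\ge vZ_\iota$. Thus
$$\Pr[B''\cap K_j]\le(\mathbb EH^2)^{1/2}v^{-1/2}+\Pr[K_j]\,v^{-1}.$$
This completes the proof of (8).

Since $\sum_{R\ge1/\theta}R(\theta R)^{-3/2}\le C/\theta$, we conclude that
$$\mathbb Eb_j\le C2^{-j}(1+u_j),\qquad
\mathbb E[b_j\mathbf 1_{K_j}]\le C\kappa\varepsilon(1+u_j).\tag{9}$$

**(4) Tree-distance bound.**

Let $i^*$ be the first round separating $x$ and $y$. Let $L_{xy}$ be the length of the path of $x$, starting at the cell divided in that round. Then $d_T(x,y)=L_{xy}+L_{yx}$.

A trigger at least doubles the clock. Hence the coarse rounds of one epoch are consecutive, and they trigger at most one fine round. Their common position and that pivot are both within distance $b_j$ of $x$.

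If epoch $j$ contains a coarse round at or after $i^*$, then $K_j$ holds. To see this, note that $i^*\le t_{j+1}$. If round $i^*$ is fine, it ends with clock below $2^{j+1}$, so its ring radius exceeds $2^{-j-1}$.

Let $F$ be the distance from $x$ to the pivot of round $i^*$ if this round is fine, and let $F=0$ otherwise. The triangle inequality gives
$$L_{xy}\le2F+4\sum_jb_j\mathbf 1_{K_j}.\tag{10}$$

Let $j_1$ be the least integer with $2^{j_1}\kappa\varepsilon\ge1$. By (7), we can choose $j_0<j_1$ with
$$j_1-j_0\le C\log|S|,\qquad \Pr[K_{j_0}]\le0.004/|S|^2.$$
Let $\mathcal E$ be the event that $K_{j_0}$ fails for every ordered pair of distinct points of $S$, each with its own $j_0$. Then $\Pr[\mathcal E]\ge0.996$.

On $\mathcal E$, the terms $j\le j_0$ in (10) vanish. Use the second bound in (9) for $j_0<j<j_1$, and the first for $j\ge j_1$. By (6),
$$\sum_{j_0<j<j_1}\mathbb E[b_j\mathbf 1_{K_j}]+\sum_{j\ge j_1}\mathbb Eb_j
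\le C\kappa\varepsilon\log\kappa\,\log|S|.\tag{11}$$

To bound $\mathbb E[F\mathbf 1_{\mathcal E}]$, use $F\le r_{i^*}$ and divide the fine rounds into three classes.

- *Rounds $i\le t_{j_0+1}$.* On $\mathcal E$, such a round can separate the pair only with $\rho_i<u:=2^{-j_0-1}$. By Lemma 1(c), its conditional contribution is at most $\kappa\varepsilon\min(1,u/r_i)$. By (4), the total is at most $C\kappa\varepsilon$.
- *Later rounds triggered from an epoch below $j_1$.* There are at most $j_1-j_0$ of them, and membership in this class is known before the round. Each contributes at most $r_i\cdot\kappa\varepsilon/r_i=\kappa\varepsilon$.
- *Rounds triggered from an epoch $j\ge j_1$.* Here $F\le b_j$, so (11) applies.

We have proved that, for all $x,y\in S$,
$$\mathbb E[d_T(x,y)\mathbf 1_{\mathcal E}]\le C\kappa\log\kappa\,\log|S|\ \|x-y\|.\tag{12}$$

**(5) Approximation bound.**

Let $\widetilde\pi$ be the Flowtree plan. It is tight on every cell of the kd-tree. It is also tight on every set containing no data point, since such a set has no $\mu$-mass. The only remaining cells of the extended tree lie below a leaf $Q$ and contain its data point $x$. They form a decreasing chain.

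Modify the plan within each such leaf so that $x$ serves first the mass of $\nu$ that stays in this chain longest. This can be done by exchanges, each replacing equal amounts of $(x,y),(w,y')$ by $(x,y'),(w,y)$. Here $y,y'\in Q$ and $w\notin Q$. Each unit of mass takes part in at most one exchange. The rule for leaves gives $\|x-y\|\le\|x-y'\|$, and hence
$$\|x-y\|+\|w-y'\|\le3\|x-y'\|+\|w-y\|.$$

The modified plan $\pi'$ is tight on every cell of the extended tree. It therefore minimizes the cost under $d_T$. If $\pi^*$ is a fixed optimal plan for $W_1$, then
$$\widetilde W_1(\mu,\nu)\le3\sum_{x,y}\pi'(x,y)\,d_T(x,y)\le3\sum_{x,y}\pi^*(x,y)\,d_T(x,y).$$
We have $|S|\le2s$ and $\kappa\log\kappa\le C(p-1)^{-3}$. By (12) and Markov's inequality, the claimed upper bound fails with probability at most $0.008$, including the failure of $\mathcal E$. Restarting as in Theorem 1 raises this to at most $0.008/0.999<0.01$.

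For $p=1+1/\log_2(2D)$, we have $\|z\|_p\le\|z\|_1\le2\|z\|_p$. Repeating Step 5 with the $\ell_1$ cost and the metric $2d_T$ proves the statement for $\ell_1$.

Finally, let $\mu^*$ be a true nearest neighbor and $\mu'$ the returned candidate. Then
$$W_1(\mu',\nu)\le\widetilde W_1(\mu',\nu)\le\widetilde W_1(\mu^*,\nu).$$
The upper bound is needed only for $\mu^*$, so the number of candidates does not enter. ∎

Inequality (12) holds for every fixed finite set $S$, although the tree is built without knowing $S$. In particular, take $p=2$ and $S=X$, and condition on $\mathcal E$ and the depth bound. This gives a probabilistic tree embedding with the $O(\log N)$ expected distortion of [9], supported on kd-trees of depth $O(\log N)$.

## 4 Limits of Standard kd-Trees

The ring kd-tree changes the coordinates and moves its cuts away from the medians. The following examples show that both changes are necessary. They apply to every $\ell_p$ norm, $1\le p\le\infty$.

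A *test* consists of a query and two candidates, each uniform on at most two points of $X$. A tree *$K$-fails* the test if Flowtree returns a candidate whose distance from the query is at least $K$ times the optimum.

### 4.1 Cuts in the Original Coordinates

**Theorem 3.** *For every $K>1$ and integer $m\ge4$, there is a set $X\subset\mathbb R^2$ of $N=8m$ points with the following property. For every distribution over standard kd-trees of depth at most $N/16-1$, some test is $K$-failed with probability at least $1/4$.*

*Proof.* Put $L=4K$ and $\lambda_i=(3L)^i$. For $1\le i\le m$, let
$$V_i=\lambda_i\{(\pm1,L),(\pm1,2L)\},$$
and obtain $H_i$ by exchanging the coordinates. Let $X$ be the union of these $2m$ groups. Call a group *broken* if the first cut dividing it crosses the two short sides of its rectangle.

Fix a tree and follow the path to a point $x_0\in V_1$. For $i\ge2$, consider the first cut on this path separating a point of $V_i\cup H_i$ from $x_0$. Its threshold $t$ satisfies $|t|\le2L\lambda_i$. If $|t|<\lambda_i$, it breaks $V_i$ or $H_i$, according to its axis. Otherwise $|t|\in[\lambda_i,2L\lambda_i]$.

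These intervals are disjoint, and the path has at most $m/2-1$ cuts. Hence at least $m/2$ groups are broken. By averaging, some fixed group is broken with probability at least $1/4$.

After rescaling, and exchanging coordinates if necessary, use this group for the test
$$\nu=\tfrac12(\delta_{(1,L)}+\delta_{(-1,2L)}),\qquad
\mu^*=\tfrac12(\delta_{(-1,L)}+\delta_{(1,2L)}),\qquad
\mu'=\delta_{(1,L)}.$$
We have $W_1(\mu^*,\nu)\le2$. When the group is broken, $\widetilde W_1(\mu^*,\nu)=L$. There is only one plan from $\mu'$ to $\nu$, and its cost lies in $[L/2,L/2+1]$. Flowtree therefore returns $\mu'$, with ratio at least $L/4=K$. ∎

Thus no choice of axes or random shifts gives the standard kd-Flowtree of [13] both logarithmic depth and a worst-case accuracy bound. Some assumption on the data is unavoidable there.

### 4.2 Exact Median Splits

**Theorem 4.** *For every $K>1$, there is a set of twelve points on a line with the following property. Consider any distribution over binary trees that split the points of each node as evenly as possible, by cuts of any shape. Some test is $K$-failed with probability at least $1/48$.*

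*Proof.* Take three clusters of four points, each of diameter at most $\gamma=1/(4K)$, at mutual distances at least $1$.

Some node $P$ contains a nonempty proper part of two different clusters. Indeed, a child of the root has six points. If it does not have this property, it consists of one whole cluster and two points of another. One of its three-point children then has the property.

Choose an ordered pair $(A,B)$ of distinct clusters uniformly. Choose ordered pairs of distinct points $a,a'\in A$ and $b,b'\in B$ uniformly. With probability at least $\frac13\cdot\frac14\cdot\frac14$, we have $a,b\in P$ and $a',b'\notin P$. Consider
$$\nu=\tfrac12(\delta_{a'}+\delta_b),\qquad
\mu^*=\tfrac12(\delta_a+\delta_{b'}),\qquad
\mu'=\delta_{a'}.$$
On this event, Flowtree matches $a$ to $b$ and $b'$ to $a'$. Therefore
$$\widetilde W_1(\mu^*,\nu)\ge\|a'-b\|-\gamma>\tfrac12\|a'-b\|=\widetilde W_1(\mu',\nu).$$
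It returns $\mu'$, whose distance is at least $1/2$, although $W_1(\mu^*,\nu)\le\gamma$. Averaging gives a fixed test. ∎

## 5 Conclusion

We showed that a kd-tree can have both logarithmic depth and a Flowtree accuracy independent of the dataset size, on arbitrary data. In Euclidean space the accuracy is $O(\log s)$ in every dimension. Such a guarantee is impossible in the original coordinates, and it is impossible with exact medians.

Our results are theoretical. We have not optimized the constants or tested the tree on retrieval benchmarks. It remains open whether the dependence on $D$ can be removed for the $\ell_1$ metric while keeping linear coordinates and logarithmic depth.
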